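# Distribution Free Bounds on the Operating Range of Mean Shift Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how quickly the clusters of an Epanechnikov density estimate can change with the window radius. The depth of a cluster is the relative drop in density needed to leave it along the most favourable path. For any data in $d$ dimensions, a cluster at radius $h$ contains one at radius $h'$ whose depth is smaller by at most $12\sqrt{d\,|\ln(h'/h)|}$. A cluster count that is insensitive to the depth threshold, by a fixed margin, is therefore constant over a range of radii whose logarithmic length is at least of order $1/d$. Two constructions limit any improvement. For $d\ge2$ and a fixed peak-valley threshold of at least 1.1, any prescribed step function is the cluster count of all large samples from one density, outside transition intervals of logarithmic length $O(1/d)$. This also holds for the count returned by the algorithm of Comaniciu and Meer. An example with shallow clusters shows that the square root cannot be replaced by a higher power, even at a polynomial cost in $d$.

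**Keywords:** Bandwidth selection; Epanechnikov kernel; Mean shift procedure; Operating range; Peak-valley ratio; Scale space

## 1. INTRODUCTION

The decomposition produced by a mode seeking algorithm depends on the radius of its window. In the method of Comaniciu and Meer [1], modes of the Epanechnikov density estimate are located by mean shift and retained when their *peak-valley ratio* exceeds a threshold. For data about which nothing else is known, they follow Fukunaga [2, p. 541] and choose the radius in the middle of the largest *operating range*, an interval over which the number of clusters stays constant. The lifetime criterion of scale-space clustering [3] rests on the same idea. While the convergence theorem in [1] holds for all data, the choice of the radius comes with no such guarantee.

The behaviour of modes under a change of radius is simple only in special cases. With the Gaussian kernel on the line, their number cannot increase with the radius [4]. In the plane, Gaussian smoothing can create modes [5], and the Epanechnikov kernel can do so already on the line [6]. In practice the created modes seem rare and short-lived, while in high dimensions the number of clusters is observed to change abruptly with the radius [7]. These results do not say how long a cluster with a significant valley must last.

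Quantitative statements are available when significance is measured by the *difference* between peak and valley, as in persistence-based clustering [8]. Such differences are stable under uniform perturbations of the density [9]. For the Gaussian kernel, additive stability in the bandwidth [10] and the decay of persistence at large scales [11] have been established. Stability under resampling is studied in [12]. An additive error, however, says little about the *ratio* at a cluster much lower than the highest one. Taking logarithms does not help, since the support of the Epanechnikov estimate moves with the radius.

This paper gives a bound for the ratio which involves only the dimension. To our knowledge it is the first for this kernel that is independent of both the distribution and the cardinality of the data. The ratio is defined in section 2, and the algorithm of [1] is recalled in section 3. The bound and the resulting operating range are derived in section 4. In section 5 we show that on scales coarser than $1/d$ the number of clusters is arbitrary, and in section 6 that the exponent in the bound is optimal.

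## 2. DENSITY ESTIMATE AND PEAK-VALLEY RATIO

Let $X_1,\dots,X_n$ be points of $R^d$, and write $a_+=\max(a,0)$. Up to a factor which cancels from all ratios, the Epanechnikov estimate with radius $h$ is

$$F_h(x)=\sum_{i=1}^n\left(1-\frac{\|X_i-x\|^2}{h^2}\right)_+ \tag{1}$$

It is nondecreasing in $h$. The *window* at $x$ is the open ball of radius $h$ centred on $x$. The mean shift procedure repeatedly moves $x$ to the mean of the data in its window, and reaches a fixed point after finitely many steps [1,13].

A *mode* is a local maximum of $F_h$ with positive value. Every mode $x$ is a fixed point. Indeed, the sum of $1-\|X_i-y\|^2/h^2$ over the data in the window at $x$ is a quadratic function of $y$ which is at most $F_h(y)$, with equality at $x$. Its only local maximum is the mean of those data.

A *region* is a nonempty bounded open set $C$. Its *peak* and *valley* are

$$P=\max_{x\in\overline C}F_h(x),\qquad V=\max_{x\in\partial C}F_h(x) \tag{2}$$

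Its *ratio* is $P/V\in[1,\infty]$, and its *depth* is

$$D_h(C)=1-V/P \tag{3}$$

When $P=0$ the ratio is taken as 1 and the depth as 0. A region of positive depth attains its peak at a mode.

For $T\ge1$, the *cluster count* $N(h,T)$ is the largest number of disjoint regions with ratio greater than $T$. It is finite, at least one, and nonincreasing in $T$. A path between the peaks of two such regions must cross both boundaries, so it descends below $1/T$ times the lower peak. Thus $N$ expresses the valley test of [1], applied to all paths instead of one line.

## 3. CLUSTERING ALGORITHM

The algorithm of [1] has a radius $h$, a population threshold $T_1$ and a peak-valley threshold $T_2$. Its first five steps determine the number of clusters.

1. *Tessellation.* Select at random data points with mutual distances at least $h$, each having at least $T_1$ points in its window.
2. *Mode seeking.* Run mean shift from every selected point.
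3. *Perturbation.* Displace each limit slightly and run mean shift again. The new limits are the candidates.
4. *Merging.* Link candidates closer than $h$, and replace each connected group by its mean, called a centre.
5. *Validation.* For every pair of centres, evaluate $F_h$ at spacing $h$ along the segment between them. Remove the lower centre unless its density exceeds $T_2$ times the smallest value found.

We assume that the selection in step 1 continues until no point can be added, that the displacements in step 3 have norm at most $h/2$, and that ties in step 5 are broken by a fixed order.

An *operating range* of $N(\cdot,T_2)$, or of the algorithm, is an interval $[h,h']$ on which the count is constant. We measure it by its *logarithmic length* $\ln(h'/h)$.

## 4. GUARANTEED OPERATING RANGE

At a fixed location, $\ln F_h$ can grow arbitrarily fast with $h$, because any number of points may lie near the boundary of the window. The following lemma, proved in the appendix, excludes this inside a cluster. The reason is that a short move in a suitable direction would turn such points into a density above the peak, without crossing the valley.

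**Lemma 1.** Let a region $C$ have peak $P$ and valley $V$ at radius $h$. Let $x\in C$ satisfy $F_h(x)\ge V+g$, where $g>0$, and put

$$n^*=\frac{15dP^2}{g},\qquad \delta=\frac{g^2}{30dP^2} \tag{4}$$

Then fewer than $n^*$ data points satisfy $\|X_i-x\|^2\le(1+\delta)h^2$.

**Theorem 1.** Let $C$ be a region, for an arbitrary data set in $R^d$.

(a) For any radii $h,h'$ there is a region $C'\subseteq C$ with

$$D_{h'}(C')\ \ge\ D_h(C)-12\sqrt{d\,|\ln(h'/h)|} \tag{5}$$

(b) Let $T>T'>1$ and $\Lambda(T)=\ln T+1/T$. If $C$ has ratio at least $T$ at radius $h$, then it has ratio at least $T'$ at every radius $h'$ with

$$0\le\ln\frac h{h'}\le\frac{\Lambda(T)-\Lambda(T')}{30d} \tag{6}$$

*Proof:* We begin with (b). Let $P(\lambda)$ be the peak of $C$ at radius $e^\lambda$. This function is nondecreasing and locally Lipschitz. Put $W=P(\ln h)/T$. At all radii up to $h$ the valley is at most $W$.

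As long as $P(\lambda)>W$, the peak is attained at some $x\in C$, and Lemma 1 applies there with $g=P(\lambda)-W$. Decreasing $\lambda$ by $\epsilon$ lowers each positive term of Eq. (1) by at most $e^{2\epsilon}-1$. Hence, almost everywhere in this range,

$$P'\le\frac{30dP^2}{P-W},\qquad\text{i.e.}\qquad \frac{d}{d\lambda}\Lambda(P/W)\le30d \tag{7}$$

Integration shows that $P/W$ cannot fall from $T$ to below $T'$ within the range (6). This proves (b).

For (a), let $P,V$ be the peak and valley at radius $h$, and put $\eta=12\sqrt{d|\ln(h'/h)|}$. We may assume $0<\eta<D_h(C)$. Then $v=V/P$ satisfies $v+\eta<1$.

If $h'<h$, take $1/T=v+\eta/6$ and $1/T'=v+\eta$. Since

$$\Lambda(T)-\Lambda(T')=\int_{v+\eta/6}^{v+\eta}\frac{1-u}{u}\,du\ \ge\ \frac12\left(\frac{5\eta}6\right)^2=50d\ln\frac h{h'}$$

part (b) gives Eq. (5) with $C'=C$.

If $h'>h$, scale the data so that $h=1$, and put $g=2\eta P/3$. In Eq. (4) we have $\delta=\eta^2/(67.5d)$, so that $h'^2=\exp(\eta^2/(72d))\le1+\delta$. Define

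$$C'=\{x\in C:\ F_1(x)>V+g\}$$

This region contains a point where $F_1=P$. Every $x\in\partial C'$ lies in $C$ and has $F_1(x)=V+g$. By Lemma 1, such a point satisfies

$$h'^2F_{h'}(x)=\sum_i\left(h'^2-\|X_i-x\|^2\right)_+\le F_1(x)+n^*\delta=V+\eta P \tag{8}$$

On the other hand, $h'^2F_{h'}\ge F_1$ everywhere, so the maximum of $h'^2F_{h'}$ on $\overline{C'}$ is at least $P$. This proves (a). ∎

Comaniciu and Meer report that the value of $T_2$ usually has little effect on their results. For the count $N$, insensitivity to the threshold implies insensitivity to the radius.

**Corollary 1.** Let $1\le T_-<T_2<T_+$ satisfy $1/T_\pm=1/T_2\mp\eta$. If $N(h,T_-)=N(h,T_+)=k$, then $N(h',T_2)=k$ whenever

$$|\ln(h'/h)|\le\frac{\eta^2}{144d} \tag{9}$$

*Proof:* Subsets of disjoint regions are disjoint. Applying Eq. (5) from $h$ to $h'$, and then from $h'$ to $h$, gives $N(h,T_+)\le N(h',T_2)\le N(h,T_-)$. ∎

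The hypothesis always holds for some threshold and margin. Fix $1\le T_a<T_b$ and let $K=N(h,T_a)$. Among $K+1$ equally spaced values of $1/T$ from $1/T_b$ to $1/T_a$, two consecutive ones give the same count. Hence, for some $T_2\in(T_a,T_b)$, the count is constant on the range (9) with $\eta=(1/T_a-1/T_b)/(2K)$.

## 5. ARBITRARY CLUSTER COUNTS

We now show that the count obeys no law on scales much coarser than $1/d$. The construction develops the observation of Lifshitz and Pizer [5] that smoothing erodes a thin ridge faster than a broad one. We superpose ridges of all widths, weighted so that each radius responds mainly to ridges of about its own width.

**Theorem 2.** Let $d\ge2$, $T\ge2$ and $T_1$ be fixed, and put

$$w=\frac{41+4\ln T}{d-1} \tag{10}$$

Take any radii $0<h_0<\dots<h_J$ and any positive integers $k_1,\dots,k_J$, and let $I_j=\{h:\ h_{j-1}e^w\le h\le h_je^{-w}\}$. There is a probability density on $R^d$ whose independent samples have, almost surely for all large $n$, the following properties. For every $j$, every $h\in I_j$ and every $T_2\in[1.1,T]$:

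(a) $N(h,T_2)=k_j$;

(b) the algorithm of section 3 returns $k_j$ centres, whatever its random choices.

*Proof:* Write $x=(t,z)$ with $t\in R$ and $z\in R^p$, where $p=d-1$. Put $K=\max_jk_j$, $\alpha=1/(2T)$ and $\ell=2000Th_J$.

*1. The density.* For $k\le K$, let $a_k(t)$ vanish outside $[0,2K\ell]$ and be linear between the *corners* $0,\ell,\dots,2K\ell$. Its value is

- 1 at the odd multiples of $\ell$;
- $\alpha$ at the $k-1$ *deep* corners $2\ell,4\ell,\dots,2(k-1)\ell$;
- 0.98 at the other corners.

All the $a_k$ rise on the same intervals and fall on the same intervals. Within $[0,2K\ell]$ they are at least $\alpha$, and vary by at most $0.001\alpha$ over a distance $h_J$.

Let $k(\rho)=k_j$ for $h_{j-1}<\rho\le h_j$, and $k(\rho)=k_1$ for $\rho\le h_0$. Define

$$f(t,z)\ \propto\ \int_0^{h_J}a_{k(\rho)}(t)\,\mathbf 1\{\|z\|\le\rho\}\,\rho^{-p/2-1}\,d\rho \tag{11}$$

This function is integrable. Its support is the cylinder $H=[0,2K\ell]\times\{\|z\|\le h_J\}$, in which it decreases strictly with $\|z\|$.

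Let $\bar F_h$ be the expectation of $F_h/n$. We use the uniform law of large numbers for balls [14, ch. II]: for a fixed polynomial $q$, the sample averages of $q\mathbf 1_B$ converge almost surely, uniformly over all balls $B$. Hence $F_h/n\to\bar F_h$, and $n^{-1}\sum(X_i-x)$, summed over the window at $x$, converges to $h^2\nabla\bar F_h(x)/2$. Both limits are uniform in $x$ and $h\in[h_0,h_J]$. Also, for large $n$, every window centred in $H$ is nonempty and contains at least $T_1$ points.

*2. The estimate on the axis.* Let $(U,Z)\in R\times R^p$ have the Epanechnikov density of unit radius. With the substitution $\rho=he^{-2\xi/p}$,

$$\bar F_h(t,0)\ \propto\ \int_{\rho\le h_J} e^{\xi}\,E\!\left[a_{k(\rho)}(t+hU)\,\mathbf 1\{\|Z\|\le e^{-2\xi/p}\}\right]d\xi \tag{12}$$

The weight given to $\xi$ is $e^\xi\Pr(\|Z\|\le e^{-2\xi/p})$, which equals $e^\xi$ for $\xi\le0$.

The variable $\|Z\|^2$ has the Beta$(p/2,5/2)$ distribution, and is stochastically larger than a Beta$(p/2,3)$ variable. Therefore

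$$E\|Z\|^{-3p/4}\le\prod_{i=0}^2\frac{p/2+i}{p/8+i}\le64$$

By Markov's inequality, the weight is at most $64e^{-\xi/2}$ for $\xi\ge0$.

Let $h\in I_j$ and $A=pw/2$. For $|\xi|<A$ we have $k(\rho)=k_j$. The remaining values of $\xi$ carry a share of the total weight not exceeding

$$\frac{e^{-A}+128e^{-A/2}}{1-e^{-A}}\le130e^{-A/2}\le0.01\alpha$$

Rescale $\bar F_h$ so that the total weight in Eq. (12) is one, and rescale $F_h/n$ by the same factor, still calling it $F_h$. Then $\bar F_h(t,0)$ is within 1.1% of $a_{k_j}(t)$ for $\ell/2\le t\le2K\ell-\ell/2$. By continuity and uniform convergence, there is a $\zeta\in(0,h_0/2)$ such that for large $n$, all $j$ and all $h\in I_j$,

$$0.98\,a_{k_j}(t)\le F_h(t,z)\le1.02\,a_{k_j}(t) \tag{13}$$

on the thin cylinder $H_0=[\ell/2,2K\ell-\ell/2]\times\{\|z\|\le\zeta\}$.

*3. The fixed points.* Let $z\ne0$, and reflect the window at $x=(t,z)$ in the hyperplane through $x$ orthogonal to $(0,z)$. Of two mirror images, the outer one is farther from the axis, so its density is no larger. Thus the radial derivative of $\bar F_h$ is nonpositive, and it is negative when $x\in H$. In particular, for large $n$,

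$$F_h\le1.02\alpha\quad\text{on every hyperplane }t=\text{deep corner} \tag{14}$$

Now let $x\in H$, with $t$ at distance at least $h_J$ from all interior corners. Then $f$ is monotone in $t$ throughout the window. Reflection in the $t$ coordinate shows that $\partial\bar F_h/\partial t$ is nonzero and points towards the nearest odd corner.

By compactness, for large $n$ the sample mean shift vector has the same strict sign in $t$ at these points, and points strictly inwards wherever $x\in H$ and $\|z\|\ge\zeta$. All fixed points lie in the convex set $H$, so each of them lies in one of the sets

$$Q_i=\{|t-i\ell|<h_J,\ \|z\|<\zeta\},\qquad i=1,\dots,2K-1$$

The deep corners divide the remaining sets $Q_i$ into $k_j$ groups. Call the convex hull of a group a *block*. From Eq. (13),

$$\begin{aligned}0.96\le F_h&\le1.02&&\text{on each block}\\ F_h&\ge0.98\alpha&&\text{on }H_0\\ F_h&\le1.03\alpha&&\text{on }H_0\text{, for }t\text{ within }h_J\text{ of a deep corner}\end{aligned} \tag{15}$$

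Note that $1.02/0.96<1.1$, that $1.03/0.98<1.1$, and that $0.96/(1.03\alpha)>T$.

*4. The count.* The hyperplanes in Eq. (14) cut a large ball containing the support of $F_h$ into $k_j$ regions of ratio greater than $T$.

Conversely, a region of ratio greater than 1.1 has its peak at a mode, hence in some $Q_i$. This $Q_i$ cannot belong to a deep corner, because a segment from the mode to a block would leave the region while $F_h\ge0.98\alpha$. Two disjoint regions of ratio greater than 1.1 cannot have their peaks in one block, because $F_h\ge0.96$ on the segment joining them. This proves (a).

*5. The algorithm.* For odd $i$ and large $n$, the set $H\cap\{|t-i\ell|\le2h_J\}$ contains a point of the tessellation, since every data point is within $h$ of one. Mean shift cannot leave this set: its steps are shorter than $h$, and move $t$ towards $i\ell$ when $|t-i\ell|\ge h_J$. The limit therefore lies in $Q_i$. The displaced limit is again in the set, so $Q_i$ contains a candidate.

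The sets $Q_i$ are convex and more than $h$ apart. After merging, every centre thus lies in some $Q_i$, and every block contains a centre.

By Eq. (15), validation removes the centres at deep corners, and all but the highest centre of each block. Between centres of different blocks, some test position has $t$ within $h$ of a deep corner, so a valley is found. Exactly one centre per block remains. ∎

For example, let $\ln(h_j/h_{j-1})=3w$, and let $k_j$ alternate between 1 and 2. On each $I_j$ the count is the same for all thresholds from 1.1 to $T$. Nevertheless, no operating range can meet two consecutive $I_j$. Every operating range within $[h_0,h_J]$ then has logarithmic length at most $5w$, however large $J$ is. The order $1/d$ in Corollary 1, and hence the factor $\sqrt d$ in Eq. (5), cannot be improved.

In the same example, decreasing $\ln h$ by $2w$ takes the ratio of some region from above $T$ to at most 1.1. The order $(\ln T)/d$ in Eq. (6) is therefore also optimal.

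## 6. OPTIMALITY OF THE SQUARE ROOT

Theorem 2 leaves open whether the loss in Eq. (5) could be proportional to $d\,|\ln(h'/h)|$. It cannot.

**Theorem 3.** Fix $0<\beta<1$. For every sufficiently small $\eta>0$ there are a finite data set in dimension $d=O(\ln(1/\eta))$, radii $h<h'$ with $\ln(h'/h)\le\eta^{2-2\beta}$, and a region $C$, such that $D_h(C)\ge\eta$ while $D_{h'}(C')\le\eta/2$ for every region $C'\subseteq C$.

Taking $\beta$ small shows that the loss in Eq. (5) cannot be replaced by $c\,d^{\,q}|\ln(h'/h)|^\gamma$ for any constants $c$, $q$ and $\gamma>1/2$.

*Proof:* We build a curve along which the estimate is constant while the population of the window grows. A slight reduction of the radius tilts this plateau and produces a cluster. All constants depend only on $\beta$, and $\Omega$ is a large parameter.

*1. The curve.* In the appendix we construct a curve $x(\theta)$ of unit speed, in dimension $O(\ln\Omega)$, with $\|x''\|\le\Omega$. Its first coordinate is $b\theta$, with $b$ of order $\Omega^{(\beta-1)/2}$. It satisfies $\|x(\theta)-x(\theta')\|^2=\psi(\theta-\theta')$, where $\psi$ is even and

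$$c_1\mu(l)\le\psi'(l)\le c_2\mu(l),\qquad\mu(l)=\min(l,\ \Omega^{\beta-1}l^\beta),\qquad0\le l\le1 \tag{16}$$

Put $L=c_1/(2c_2)\le1/2$. Since $\mu$ is increasing, $\psi(l)\le c_2l\mu(l)\le\psi'(l)/2$ for $0\le l\le L$. Also $\mu(l)\ge\min(l,1/\Omega)$. Let

$$r=\frac{c_1}{24\Omega},\qquad\epsilon=c_3\Omega^{\beta-1}$$

with $c_3$ so large that $\epsilon>2\psi(L)+2r+3r^2$.

*2. The data.* Add one dimension, with unit vector $u$. We first use a measure $\nu$, consisting of

- masses $1/2$ at the two points $x(0)\pm\sqrt{1-\epsilon}\,u$;
- mass $e^\theta d\theta$ at $X(\theta)=x(\theta)+x'(\theta)$, for $0\le\theta\le L$;
- an additional unit mass at $X(L)$.

Up to a positive factor, its estimate at radius $\sqrt s$ is $G_s(y)=\int(s-\|X-y\|^2)_+\,d\nu(X)$.

Let $\nu_\theta$ consist of the two half masses and the part of the second component with parameter below $\theta$. It has mass $e^\theta$. Its mean is $x(\theta)$, because $e^\theta X(\theta)$ is the derivative of $e^\theta x(\theta)$.

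With $l=\theta-\theta'$ we have $1-\|X(\theta')-x(\theta)\|^2=\psi'(l)-\psi(l)$. The integral of this expression against $e^{\theta'}d\theta'$ over $[0,\theta]$ is $\psi(\theta)$, while the two half masses contribute $\epsilon-\psi(\theta)$. Hence, for $y=x(\theta)+v$,

$$G_s(y)\ \ge\ \int(s-\|X-y\|^2)\,d\nu_\theta=\epsilon-e^\theta\left(\|v\|^2+1-s\right) \tag{17}$$

*3. The region.* Let $C$ be the set of points at distance less than $r$ from $x([0,L])$ whose first coordinate is less than $bL/2$. For $y\in\overline C$, let $x(\theta)$ be a nearest point of this arc, and put $v=y-x(\theta)$.

Since $r/b\to0$, we have $\theta<L$. Thus either $v^Tx'(\theta)=0$, or $\theta=0$ and $v^Tx'(0)\le0$. On $\partial C$, either $\|v\|=r$ or $\theta\ge L/3$.

We claim that for $y\in\overline C$ and $1-r^2\le s\le1$,

$$G_s(y)=\epsilon-e^\theta\left(\|v\|^2+1-s\right)+O(r^4) \tag{18}$$

The two half masses lie in the window, by the choice of $\epsilon$. For the other points,

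$$s-\|X(\theta')-y\|^2=B-\left(\|v\|^2+1-s\right)$$

where

$$B=\psi'(l)-\psi(l)+2v^Tx'(\theta)+2v^T\left[x'(\theta')-x'(\theta)+x(\theta')-x(\theta)\right]$$

The last term has absolute value at most

$$2r\left[\min(\Omega|l|,2)+|l|\right]\le\frac{c_1}4\min(|l|,1/\Omega)$$

For $l\le0$ this gives $B\le0$, so the mass outside $\nu_\theta$ contributes nothing to $G_s(y)$. For $l>0$ we have $v^Tx'(\theta)=0$, and so $B\ge(c_1/4)\min(l,1/\Omega)$. The integrand in Eq. (17) is therefore at least $-2r^2$, and is negative only for $l=O(r^2)$. This proves Eq. (18).

*4. The smaller radius.* At $s=1-r^2$ the peak of $C$ is at least $G_s(x(0))\ge\epsilon-r^2$. By Eq. (18), the valley is at most $\epsilon-(1+L/4)r^2$ for large $\Omega$. The depth is thus at least $Lr^2/(4\epsilon)$.

*5. The larger radius.* Let $s=1$. From any $y\in\overline C$, move straight to $x(\theta)$ and then along the curve to $x(L)$. By Eqs (17) and (18), $G_1\ge G_1(y)-O(r^4)$ on this path. Continue along $x(L)+\tau x'(L)$ for $0\le\tau\le1/4$. There the additional unit mass gives

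$$G_1\ge\epsilon-e^L\tau^2+2\tau-\tau^2\ge\epsilon+\tau$$

so the path ends outside $\overline C$. Starting it at the peak of any region $C'\subseteq C$ shows that the depth of $C'$ is $O(r^4/\epsilon)$.

*6. Finite data.* Replace $\nu$ by a sample from it, with equal weights of the same total mass, so large that both estimates change by at most $r^4$ everywhere. The depths of $C$ and its subregions change by $O(r^4/\epsilon)$.

Choose $\Omega$ so that $\eta=Lr^2/(5\epsilon)$, which is a constant multiple of $\Omega^{-1-\beta}$. Both depth assertions then hold with $h^2=1-r^2$ and $h'=1$. Finally, $\ln(h'/h)=O(\eta^{2/(1+\beta)})$, which is below $\eta^{2-2\beta}$ for small $\eta$. ∎

## 7. DISCUSSION

The operating range criterion has a distribution free basis, but only at a resolution of order $1/d$. Over shorter intervals a significant cluster cannot disappear, however many points lie near it. Over longer intervals the count can follow any pattern when $d\ge2$. Within a sufficiently wide search interval, Theorem 2 therefore allows any number of clusters to own the largest operating range. The order $1/d$ is consistent with the abrupt changes observed in high dimensions [7].

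The results have three limitations. First, Theorem 1 and Corollary 1 concern valleys taken over all paths. They are not asserted for the output of the algorithm, which can miss modes and examines only straight segments. Second, Theorem 2 is asymptotic in the sample size, and none of the numerical constants has been optimised. Third, Theorem 3 concerns a single region with ratio close to one. It does not decide whether the quadratic dependence on $\eta$ in Corollary 1 is necessary at a fixed threshold, such as the value $T_2=1.2$ used in [1].

## APPENDIX

### Proof of Lemma 1

Place the origin at $x$ and scale so that $h=1$. Note that $g\le P$ and $n^*\delta=g/2$. Put $a_i=1-\|X_i\|^2$. Call a point *inner* if $a_i>0$, and *marginal* if $-\delta\le a_i\le0$.

Suppose that there are at least $n^*$ points of these two kinds. Give weight $w_i=1$ to the inner points, weights in $[0,1]$ to the marginal points, and weight zero to the rest. Choose the weights so that their total $M$ is the larger of $n^*$ and the number of inner points. The marginal points have total weight at most $n^*$, hence

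$$\sum_{\text{marginal}}w_ia_i\ge-g/2 \tag{A1}$$

Since $\|X_i\|\ge1-(a_i)_+$, we have $\sum w_i\|X_i\|\ge M-P>0$.

A uniformly distributed unit vector $u$ satisfies $E|u^TX|\ge\sqrt{2/(\pi d)}\,\|X\|$. This follows by writing a standard normal vector as $u$ times an independent length, whose mean is at most $\sqrt d$. Hence some unit vector has $\sum w_i|u^TX_i|\ge\sqrt{2/(\pi d)}\,(M-P)$. Choose its sign so that $\sum w_iu^TX_i\ge0$. Then

$$2\sum_iw_i(u^TX_i)_+\ge\sqrt{\frac2{\pi d}}\,(M-P) \tag{A2}$$

Along the ray in direction $u$,

$$F_1(tu)=\sum_i\left(a_i+2t\,u^TX_i-t^2\right)_+ \tag{A3}$$

We bound this sum from below in two ways.

First, insert the weights and drop the positive parts. By Eq. (A1),

$$F_1(tu)\ge F_1(0)-g/2-Mt^2\ge V+g/2-Mt^2$$

This exceeds $V$ for $0\le t<t_0=\sqrt{g/(2M)}$. The ray cannot meet $\partial C$ before $t_0$, and therefore $F_1(t_0u)\le P$.

Second, do the same but retain only the terms with $u^TX_i>0$. By Eqs (A1) and (A2),

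$$P\ge F_1(t_0u)\ge t_0\sqrt{\frac2{\pi d}}\,(M-P)-g \tag{A4}$$

Using $g\le P$ and squaring, we obtain

$$M-2P\le\frac{(M-P)^2}{M}\le\frac{4\pi dP^2}{g}$$

Thus $M\le(4\pi+2)dP^2/g<n^*$, which contradicts the choice of $M$. ∎

### The curve used in Theorem 3

The curve is a screw line in the sense of von Neumann and Schoenberg [15]. The use of geometrically spaced scales to imitate a power of the distance is familiar from Assouad's embeddings [16]. Here we also need to control the derivative of the distance.

For $\kappa>0$, define

$$S(y)=\kappa\sum_{j\ge0}e^{\beta j\kappa}\sin(ye^{-j\kappa}) \tag{A5}$$

Then $y^{-\beta}S(y)=\kappa\sum_{j\ge0}\phi(\ln y-j\kappa)$, where $\phi(t)=e^{-\beta t}\sin(e^t)$. The function $\phi$ is continuous and decays exponentially in both directions. As $\kappa\to0$, these Riemann sums therefore converge, uniformly in $y>0$, to

$$I(y)=\int_0^yt^{-1-\beta}\sin t\,dt$$

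Because $t^{-1-\beta}$ is decreasing, $0<\min[I(1),I(2\pi)]\le I(y)\le I(\pi)$ for $y\ge1$. Fix $\kappa$ so small that $y^{-\beta}S(y)$ also lies between two positive constants for $y\ge1$. For $y\le1$, each sine in Eq. (A5) lies between 0.8 and 1 times its argument. Hence $S(y)$ is bounded above and below by constant multiples of $\min(y,y^\beta)$.

For $j\ge0$, put

$$\omega_j=\Omega e^{-j\kappa},\qquad\sigma=\kappa\sum_{j\ge0}e^{-(1-\beta)j\kappa},\qquad r_j^2=\frac{\kappa e^{\beta j\kappa}}{\sigma\Omega\omega_j},\qquad b^2=\sum_{\omega_j<1}r_j^2\omega_j^2$$

Then $\sum_jr_j^2\omega_j^2=1$, and $b^2$ is a geometric tail of order $\Omega^{\beta-1}$. Define

$$x(\theta)=\Big(b\theta,\ \big(r_j\cos\omega_j\theta,\ r_j\sin\omega_j\theta\big)_{\omega_j\ge1}\Big) \tag{A6}$$

This curve has $O(\ln\Omega)$ coordinates, unit speed, and $\|x''\|\le\Omega$. Its squared chord length is

$$\psi(l)=b^2l^2+2\sum_{\omega_j\ge1}r_j^2(1-\cos\omega_jl)$$

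and consequently

$$\frac{\psi'(l)}2=\frac{S(\Omega l)}{\sigma\Omega}+\sum_{\omega_j<1}r_j^2\omega_j\left(\omega_jl-\sin\omega_jl\right) \tag{A7}$$

The first term is bounded above and below by constant multiples of $\mu(l)$. For $0\le l\le1$, the second lies between 0 and $b^2l=O(\mu(l))$. This proves Eq. (16). ∎
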